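# The Price of Noise in Repeated Matching with Limited Liability

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing designer repeatedly matches tasks to agents whose efforts are hidden and whose qualities are unknown even to themselves. Ahuja and van der Schaar gave a mechanism for this problem whose long-term profit is unaffected by output noise. We show that noise does lower the *best attainable* long-term profit, and we determine by how much.

We use their model, with uniformly distributed qualities, quadratic effort costs and agents who see their own outputs, and we allow every mechanism whose total payment to each agent is nonnegative. Let $\kappa\le1/4$ be the ratio of maximal effort cost to maximal revenue, let $\rho$ be the noise-to-signal ratio, and let $\ell=\ln_+(\min\{\rho,1\}^2/\kappa)$. For ex ante identical agents and Gaussian or reflected exponential noise, the least long-term loss per agent against their profit benchmark is $\Theta(\kappa(1+\ell))$. As $\ell\to\infty$, the leading constant is exactly $1$ for reflected exponential noise and lies between $1/2$ and $1$ for Gaussian noise. Their mechanism loses $\Omega(\sqrt\kappa)$ however it is tuned. Delaying the agents' early feedback reduces the loss to $O(\kappa)$.

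## 1 Introduction

Crowdsourcing platforms hire newcomers whose abilities must be learned on the job. A low output may reflect low quality, low effort or bad luck. The platform has to separate these causes in order to give the best tasks to the best agents, and it has to pay enough to keep the agents working.

Ahuja and van der Schaar (2016) model output as the product of agent quality, task quality and effort, plus noise. Their mechanism IILI ("initial impression is the last impression") ranks the agents on early outputs and pays a quadratic wage. They compare its profit with the revenue from unpaid, obedient agents of known quality, and they show that noise costs the mechanism nothing in the long run.

We ask how close any mechanism can come to this benchmark, and call the normalized shortfall per agent and time slot the *loss*. We assume uniform qualities, quadratic costs, ex ante identical agents and nonnegative total payments, and we let the horizon tend to infinity. With $\kappa,\rho,\ell$ as in the abstract, the results are as follows.

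1. **A better mechanism:** IILI loses $\Omega(\sqrt\kappa)$. A logarithmic wage loses at most $\kappa\ln(1/\kappa)+O(\kappa)$, whether or not agents know their qualities. If they do not, scaling the wage by the first output gives $\kappa\ell+O(\kappa\ln(2+\ell))$ for Gaussian or reflected exponential noise.
2. **A lower bound for all mechanisms:** Suppose agents do not know their qualities and see each output as it occurs. Every mechanism loses at least $\kappa\ell-O(\kappa\ln(2+\ell))$ under reflected exponential noise, and at least $(1/2-o(1))\kappa\ell$ under Gaussian noise.
3. **The role of feedback:** If the first $\lceil\rho^2/\kappa\rceil$ outputs are reported to such agents in one batch, the loss is $O(\kappa)$ for every noise law of finite variance.

The lower bound is the main result. Without noise, the agents' ignorance lets the designer hold the loss to $O(\kappa)$. With any fixed amount of reflected exponential noise, the optimal loss is $(1+o(1))\kappa\ln(1/\kappa)$ as $\kappa\to0$. To first order, the designer then does no better than it can with privately informed agents. This happens although the noise averages out and an agent who follows its equilibrium strategy sees no signal that the designer does not see.

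The first part of the paper constructs the mechanism. The second part shows that it cannot be substantially improved.

## 2 Related Literature

**Literature on matching with hidden effort:** The model and the benchmark are from Ahuja and van der Schaar (2016). A later version of that work allows task-specific productivities, keeps the quadratic wage, and leaves the optimal mechanism undetermined. Bollini, Castiglioni and Marchesi (2026) study one-shot task assignment with binary effort and privately informed agents, and for a single task they give a tight bound on the ratio of optimal profit to full-information profit. Their agents do not learn.

**Literature on information rents:** Rents for informed agents go back to Mirrlees (1971) and Laffont and Tirole (1986). The logarithmic part of our wage is their envelope condition for this technology, and we do not claim it as new. Sappington (1983) shows that limited liability preserves rents for an agent who privately observes the state after signing.

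**Literature on moral hazard with learning:** The manipulation of beliefs through effort originates with Holmström (1999). In Bergemann and Hege (1998) and Hörner and Samuelson (2013), the state is binary and rents accumulate along the history with no success. Our recursion follows that pattern. Prat and Jovanovic (2014), DeMarzo and Sannikov (2017) and He et al. (2017) study Brownian models in which quality and effort are additive. DeMarzo and Sannikov are closest to us, since their agent earns rents from belief manipulation under limited liability. Bhaskar and Mailath (2019) show that such rents make long relationships expensive under spot contracts.

The existence of these rents is therefore known. To our knowledge, their size $\kappa\ln(\rho^2/\kappa)$ when quality multiplies effort is new, as is the transition at $\rho^2\approx\kappa$. Our lower bound allows full commitment, many agents and unbounded bonuses. It uses global deviations in place of first-order conditions.

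The idea that delaying information relaxes incentive constraints is due to Abreu, Milgrom and Pearce (1991); see also Fuchs (2007).

## 3 Repeated matching mechanism design with a logarithmic wage

**Agents and tasks:** In each of $T$ time slots, $N$ agents are matched one-to-one to $N$ tasks. Agent $i$, working on task $j$ with effort $e\in[0,e_i^{\max}]$, incurs cost $c_ie^2$ and produces $G(j)(F(i)e+\sigma\xi)$. A unit of output earns revenue $b$. The noise terms $\xi$ are i.i.d. with mean zero and variance one. This is the stochastic model of Ahuja and van der Schaar with $\sigma_{ij}=G(j)\sigma$. We call the noise *reflected exponential* if $1-\xi$ is a standard exponential variable.

As in their Assumption 1, the qualities $F(i)$ are independent and uniform on $[0,q^{\max}]$. Also $0<c_i\le c^{\max}$, $e_i^{\max}\in[(1-\delta)e^{\max},e^{\max}]$ and $G(j)\in[(1-\gamma)s^{\max},s^{\max}]$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma,\delta<1$.

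**Normalization:** We measure money in units of $b\,s^{\max}q^{\max}e^{\max}$ and set
$$\kappa=\frac{c^{\max}e^{\max}}{b\,s^{\max}q^{\max}},\qquad \rho=\frac{\sigma}{q^{\max}e^{\max}},\qquad \ell=\max\Big\{0,\ \ln\frac{\min\{\rho,1\}^2}{\kappa}\Big\}.$$
We assume $\kappa\le1/4$. Agent $i$ has *capacity* $X_i=F(i)e_i^{\max}/(q^{\max}e^{\max})$, which is uniform on $[0,e_i^{\max}/e^{\max}]$. In slot $t$ it exerts a fraction $a_{it}\in[0,1]$ of its maximal effort, at cost $\kappa_ia_{it}^2$ with $0<\kappa_i\le\kappa$. Its normalized output is
$$y_{it}=X_ia_{it}+\rho\,\xi_{it}.$$
On task $j$ this earns $g_jy_{it}$, where $g_j\in[1-\gamma,1]$. The agents are *identical* if every $X_i$ is uniform on $[0,1]$ and every $\kappa_i=\kappa$. A bar denotes an average over the $T$ slots.

**Information:** The designer sees the outputs but not the efforts or capacities. Each agent knows its own cost and prior, and sees its own output after every slot. Agents do not know their capacities unless we call them *informed*.

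**Mechanisms:** For each $T$, the designer commits to matching and payment functions. These may be randomized and may depend on the whole history, including any messages. The only restriction is *limited liability*: the average payment per slot $P_i$ to each agent is nonnegative.

IILI may charge an agent in a single slot. However, its average payment is a nonnegative term plus an average of martingale differences. Truncating it at zero changes utilities by a vanishing amount, so our class covers IILI.

**Objective of the designer and the agents:** Agent $i$ has utility $\mathbb E[P_i-\frac{\kappa_i}{T}\sum_ta_{it}^2]$. A sequence of strategy profiles is an *asymptotic equilibrium* if no agent can gain more than $\varepsilon_T$ by deviating, where $\varepsilon_T\to0$.

Let $V(x)=\max\sum_ig_{j(i)}x_i$, where the maximum is over matchings. The benchmark of Ahuja and van der Schaar is $\mathbb EV(X)$. The *loss* is
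$$L_T=\frac1N\big(\mathbb EV(X)-\text{expected profit per slot}\big).$$
The benchmark is $\Theta(N)$, so their profit ratio equals $1-\Theta(L_T)$. Upper bounds on the loss refer to $\limsup_TL_T$, and lower bounds to $\liminf_TL_T$.

**Proposition 1:** With identical agents, IILI has loss at least $(1-\gamma)\sqrt\kappa/3$ in its threshold learning equilibrium, for every value of its payment parameter.

All proofs are in the Appendix.

### 3.1 First impression sets the scale (FISS)

The mechanism has two versions. Each specifies a floor $r$, a scale $M_i$, a cap $\Lambda$ and a bonus rate $K$.

- The *anchored* version is for $\rho\le1$. It has $r=\max\{\rho,2\sqrt\kappa\}$, $M_i=\max\{y_{i1},r\}$, any $\Lambda\ge2$, and $K=\frac{16}{1-\delta}\big(4+\ln\frac{\Lambda}{1-\delta}\big)$.
- The *unanchored* version has $r=M_i=1$, $\Lambda=2$ and $K=0$.

**A) Payment function:** Let $\beta=\sqrt\kappa/r\le1/2$ and
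$$w(v)=\begin{cases}\kappa\,(v_+/\beta)^2,& v\le\beta,\\ \kappa\big(1+2\ln(\min\{v,\Lambda\}/\beta)\big),& v\ge\beta.\end{cases}$$
At the end, agent $i$ receives $TP_i$, where
$$P_i=w(\bar y_i/M_i)+K\kappa\,(1+y_{i1})_+ .$$

**B) Matching function:** The first matching is random. In each later slot, agents are ranked by their mean normalized output so far and matched assortatively.

The logarithmic range of $w$ is just steep enough to sustain full effort, and its width determines the wage bill. The first output tells the designer where to place this range. The bonus deters the agent from making a deliberately poor first impression.

### 3.2 Capped threshold learning strategy

Define
$$a_i^*(z)=\begin{cases}0,&z\le\beta\sqrt{\kappa_i/\kappa},\\ \min\{1,\Lambda/z\},&\text{otherwise.}\end{cases}$$
The strategy exerts full effort for $\lceil\sqrt T\rceil$ slots and computes the mean $\hat X_i$ of these outputs, clipped to $[0,1]$. It then exerts $a_i^*(\hat X_i/M_i)$ in every remaining slot. Let $M_i^*$ be the value of $M_i$ when $a_{i1}=1$.

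**Theorem 1:** Under either version of FISS, and for every noise law:

- The capped threshold learning strategy is a best response, up to an error that vanishes as $T\to\infty$, to all strategies of the other agents.
- In every asymptotic equilibrium, $\frac1T\sum_t\mathbb E|a_{it}-a_i^*(X_i/M_i^*)|\to0$.

For the unanchored version, both claims also hold for informed agents.

### 3.3 Efficiency for the designer

**Theorem 2:** The following hold for every noise law and in every asymptotic equilibrium. The agents need not be identical.

- **(a)** Unanchored FISS has loss at most $\kappa\ln(1/\kappa)+O(\kappa)$, whether or not the agents are informed.
- **(b)** For $\rho\le1$, anchored FISS has loss at most
$$\kappa\ell+O\big(\kappa\ln\Lambda+\rho^2\,\mathbb E[\xi^2I(\xi<-\Lambda/2)]\big).$$
For Gaussian or reflected exponential noise and $\Lambda=2+4\ell$, this is $\kappa\ell+O(\kappa\ln(2+\ell))$.
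- **(c)** Let $\rho>0$. If the designer may withhold the first $\lceil\rho^2/\kappa\rceil$ outputs until the last of them has been produced, a variant of anchored FISS has loss $O(\kappa)$.

## 4 Limits of repeated matching mechanism design in a stochastic setting

### 4.1 A lower bound for every mechanism

**Theorem 3:** Let the agents be identical and uninformed, and let them see each output as it occurs. For every $N$, every limited liability mechanism and every asymptotic equilibrium, the loss is at least

- **(a)** $(1-\gamma)\kappa/8$, for every noise law;
- **(b)** $\kappa\ell-O(\kappa\ln(2+\ell))$, for reflected exponential noise;
- **(c)** $(1/2-o(1))\kappa\ell$, for Gaussian noise, where $o(1)$ depends only on $\ell$ and $\gamma$ and vanishes as $\ell\to\infty$.

Combining Theorem 3 with Theorem 2(b) for $\rho\le1$, and with Theorem 2(a) for $\rho>1$, gives the optimal loss.

**Corollary 1:** In the setting of Theorem 3, with Gaussian or reflected exponential noise, the least possible loss is $\Theta(\kappa(1+\ell))$. For reflected exponential noise it is $(1+o(1))\kappa\ell$ as $\ell\to\infty$.

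Ahuja and van der Schaar allow any noise law with mean zero and finite variance. At that level of generality, the leading term of Theorem 2(a) cannot be improved for any fixed $\rho>0$.

### 4.2 Idle-then-scale deviations

We describe the idea of the proof. Suppose an agent has worked as prescribed and produced outputs that look like pure noise. Its posterior then lives on some small scale $m$.

Now let it secretly stop working. Its own posterior stays fixed, because without effort the output says nothing about capacity. The designer's posterior keeps shrinking. The agent waits until the designer's posterior is nearly a copy of its own, contracted by a factor $\lambda<1$. From then on it exerts $\lambda$ times the prescribed effort. Its outputs look as the designer expects, and it saves about $\kappa(1-\lambda^2)$ per slot.

The rent promised at scale $m$ must therefore exceed the rent at scale $\lambda m$ by this amount. The increments add up from scale about $\min\{\rho,1\}$, where noise begins to hide output, down to scale about $\sqrt\kappa$, where the designer can afford to let agents stop working. For small steps the sum is about $\kappa\ell$. Such histories are rare for an obedient agent, but any agent can reach them by idling from the start. Hence the rent must be paid ex ante.

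## 5 Conclusion

For two noise laws we determined the order of the optimal long-term loss under limited liability, and for one of them the leading constant. Noise becomes costly once $\rho^2$ exceeds $\kappa$, and delaying early feedback removes this cost. We did not determine the Gaussian constant within $[1/2,1]$. We also did not optimize the lower-order terms, so the leading constants are informative only for large $\ell$.

## Appendix

We write $I(\cdot)$ for an indicator, and $o_T(1)$ for a term that vanishes as $T\to\infty$ with everything else fixed. In any slot,
$$V(X)-\sum_ig_{j(i)}X_ia_{it}\ \ge\ \sum_ig_{j(i)}X_i(1-a_{it}).$$
Therefore
$$L_T\ge\frac1N\sum_i\big((1-\gamma)D_i+\mathbb EP_i\big),\qquad D_i=\mathbb E[X_i(1-\bar a_i)].\tag{1}$$

### Proof of Proposition 1

In our units IILI pays $\alpha g(y^2-\rho^2)$ on a task of quality $g$. In its equilibrium, an agent works fully in the long run if $\alpha gX^2>\kappa$ and is idle if $\alpha gX^2<\kappa$ (Ahuja and van der Schaar, 2016, Section 4.2 and Theorem 4). An idle agent contributes $(1-\gamma)X$ to (1), and a working agent at least $(1-\gamma)\alpha X^2$.

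If $\alpha\le\sqrt\kappa$, all agents with $X<\kappa^{1/4}$ are idle, so the loss is at least $(1-\gamma)\sqrt\kappa/2$. Otherwise every agent contributes at least $(1-\gamma)\sqrt\kappa X^2$, whose mean is $(1-\gamma)\sqrt\kappa/3$. $\square$

### Proof of Theorem 1

Fix agent $i$ and drop its index, except in $\kappa_i$.

**The long-run choice.** Let $\phi(z,a)=w(az)-\kappa_ia^2$ and $u(z)=\max_{a\in[0,1]}\phi(z,a)$. If $z\le\beta$, then $\phi=(\kappa z^2/\beta^2-\kappa_i)a^2$. If $z>\beta$ and $0<a<\min\{1,\Lambda/z\}$, then
$$a\,\partial_a\phi=2\kappa\min\{1,a^2z^2/\beta^2\}-2\kappa_ia^2>0,$$
and $\phi$ is strictly decreasing for $a>\Lambda/z$. So $a^*(z)$ is a maximizer, and it is unique unless $z=\beta\sqrt{\kappa_i/\kappa}$. Since $0\le vw'(v)\le2\kappa$, for $z'\ge z>0$ we have
$$u(z')-u(z)\le2\kappa\ln\frac{z'}z,\qquad u(z')-u(z)\le w(\Lambda)-\phi(z,1)\le\kappa+2\kappa\ln_+\frac\Lambda z.\tag{2}$$

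**The first slot.** In the anchored version, let $M_a=\max\{Xa+\rho\xi,r\}$ and
$$\Psi(a)=\mathbb E\big[u(X/M_a)+K\kappa(1+Xa+\rho\xi)_+\big].$$
We claim that
$$\Psi(1)-\Psi(a)\ge\kappa(1-a).\tag{3}$$
Put $\Lambda'=\Lambda/(1-\delta)$. Cantelli's inequality gives $\Pr(\xi\ge-1)\ge1/2$, and $\mathbb EX\ge(1-\delta)/2$. So lowering the effort from $1$ to $a$ lowers the expected bonus by at least
$$K\kappa(1-a)(1-\delta)/4=\kappa(1-a)(16+4\ln\Lambda').$$
It remains to bound the gain in $\mathbb Eu$.

If $a\ge1/2$, then $X/2\le M_a+\rho|\xi|\le M_a(1+|\xi|)$. The first bound in (2) shows that the gain is at most $2\kappa(1-a)\,\mathbb E[X/M_a]\le8\kappa(1-a)$.

If $a<1/2$, we use $M_1\le1+|\xi|$ and the second bound in (2). The gain is at most
$$\kappa+2\kappa\,\mathbb E\ln\frac{\Lambda(1+|\xi|)}{X}\le\kappa(5+2\ln\Lambda')\le\kappa(1-a)(10+4\ln\Lambda').$$
This proves (3).

An uninformed agent's $a_1$ is independent of $(X,\xi_1)$, so the expectation of $u(X/M)$ plus the bonus equals $\mathbb E\Psi(a_1)$. In the unanchored version the same identity holds with the constant function $\Psi\equiv\mathbb Eu(X)$, even for an informed agent.

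**The finite horizon.** Let $\Delta(z,a)=u(z)-\phi(z,a)\ge0$. This function is Lipschitz on $[0,1/r]\times[0,1]$. Also $w$ is Lipschitz, $\bar y=X\bar a+\rho\bar\xi$ and $\mathbb E|\bar\xi|\le T^{-1/2}$. Uniformly over strategy profiles, the agent's utility is therefore
$$\mathbb E\Psi(a_1)-\mathbb E\Delta(X/M,\bar a)-\frac{\kappa_i}T\sum_t\mathbb E(a_t-\bar a)^2+o_T(1).\tag{4}$$
This is at most $\Psi(1)+o_T(1)$. The proposed strategy attains $\Psi(1)-o_T(1)$, because $\mathbb E|\hat X-X|\to0$. The first claim follows.

In an asymptotic equilibrium, both subtracted terms in (4) must vanish. In the anchored version, (3) also forces $\mathbb E(1-a_1)\to0$. Hence $\mathbb E\Delta(X/M^*,\bar a)\to0$ in both versions. The law of $X/M^*$ does not depend on $T$. It has no atom at $\beta\sqrt{\kappa_i/\kappa}<1$, since for each $\xi_1$ at most two values of $X$ give this ratio. By uniqueness of the maximizer and compactness, $\bar a-a^*(X/M^*)\to0$ in probability. Together with the vanishing variance term in (4), this gives the second claim. $\square$

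### Proof of Theorem 2

Let $x_i^*=X_ia_i^*(X_i/M_i^*)$ and fix $k$. By Theorem 1, the running mean of agent $i$'s outputs converges to $x_i^*$ in $L^1$, uniformly over slots $t\ge T/k$. Since $g_j\le1$, the value of every matching is 1-Lipschitz in each coordinate, and so is $V$. Letting $T\to\infty$ and then $k\to\infty$, the expected revenue per slot tends to $\mathbb EV(x^*)$. So the loss is at most the average over agents of $\mathbb E[X-x^*]+\limsup_T\mathbb EP$. Note that $x^*=X$ unless $X\le\beta M^*$ or $X>\Lambda M^*$.

**(a)** Here $P\le w(2)=\kappa\ln(1/\kappa)+O(\kappa)$, and $\mathbb E[X-x^*]\le\mathbb E[XI(X\le\sqrt\kappa)]=O(\kappa)$.

**(b)** Here $\mathbb EP\le w(\Lambda)+3K\kappa=\kappa\ell+O(\kappa\ln\Lambda)$. If $X\le\beta M^*$, then $X\le\sqrt\kappa\max\{1,2|\xi_1|\}$, because $\beta\le1/2$ and $\beta\rho\le\sqrt\kappa$. If $X>\Lambda M^*$, then $\Lambda\rho<X<-2\rho\xi_1$. Integrating over $X$ for each $\xi_1$ gives
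$$\mathbb E[X-x^*]\le\frac{1}{1-\delta}\Big(\frac{5\kappa}2+2\rho^2\,\mathbb E[\xi^2I(\xi<-\Lambda/2)]\Big).$$
For the two named laws and $\Lambda=2+4\ell$, the last expectation is $O(e^{-\ell})$, and $\rho^2e^{-\ell}\le\kappa$.

**(c)** Let $n=\lceil\rho^2/\kappa\rceil$. Keep the matching fixed for $n$ slots, replace $y_1$ by the mean of the first $n$ outputs, and take $r=2\sqrt\kappa$ and $\Lambda=2$. The agent's mean effort in these slots is independent of its capacity and its noise terms. The preceding proofs apply with this mean in place of $a_1$, and with first-output noise level $\rho/\sqrt n\le\sqrt\kappa$. The bound in (b) becomes $O(\kappa)$. $\square$

### Proof of Theorem 3

By (1), it suffices to bound $(1-\gamma)D+\mathbb EP$ for one agent.

Idling guarantees nonnegative utility, so $\mathbb EP\ge\kappa\,\mathbb E\bar a^2-\varepsilon_T$. Separating the cases $\bar a\ge1/2$ and $\bar a<1/2$ gives $(1-\gamma)X(1-\bar a)+\kappa\bar a^2\ge(1-\gamma)\kappa X/4$. Taking expectations proves (a).

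For (b) and (c), we may assume that $\ell$ exceeds a large constant, and then that $T$ is large. We may also assume
$$(1-\gamma)D+\mathbb EP\le\kappa\ell,\tag{5}$$
since otherwise there is nothing to prove for this $T$.

**Step 1: Likelihoods.** Let $\omega$ collect all randomness other than the agent's capacity $X$ and its own noise. It includes the other agents' capacities and noise terms, and all randomization devices. Under the equilibrium strategies, the agent's effort $a_t$ is a function of $(\omega,y_1,\dots,y_{t-1})$, and $P\ge0$ is a function of $(\omega,y_1,\dots,y_T)$.

From now on $a_t$ denotes this *prescribed* effort. In each deviation below, the agent keeps running its equilibrium strategy on its actual observations, as though it had exerted the prescribed efforts. It sends the prescribed messages and changes only its actual effort. It therefore always knows $a_t$, and the functions $a_t$ and $P$ are unchanged.

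Let $\mathbb P_x$ be the law of $(\omega,y)$ when $y_t=xa_t+\rho\xi_t$, and let $\mathbb Q=\mathbb P_0$. Under $\mathbb Q$, extend the process beyond $T$ with $a_t=1$. Put $p=1$ for reflected exponential noise and $p=2$ for Gaussian noise. Define
$$A_t=\sum_{s\le t}(a_s/\rho)^p,\qquad m_t=A_t^{-1/p},\qquad S_t=\begin{cases}0,&p=1,\\ \sum_{s\le t}a_sy_s/\rho^2,&p=2.\end{cases}$$
On histories of length $t$ whose outputs all lie in the support of $\rho\xi$, the density of $\mathbb P_x$ with respect to $\mathbb Q$ is
$$f_t(x)=\exp\big(xS_t-x^pA_t/p\big).$$

**Step 2: Checkpoints.** Fix $\theta\in[1/\ell,1/2]$ and set
$$\eta=\ell^{-3},\qquad m^+=\eta^3\min\{\rho,1\},\qquad m^-=\sqrt{\kappa\ell}/\eta.$$
By these definitions and (5),
$$2\ln(m^+/m^-)=\ell-25\ln\ell,\qquad D=O\big(\eta^2(m^-)^2\big).\tag{6}$$

Call slot $t$ *neutral* if $|S_t|m_t\le\eta^2$. Let $\tau_0$ be the first neutral slot with $m_t\le m^+$. Let $\tau_{k+1}$ be the first neutral slot with $m_t\le(1-\theta)m_{\tau_k}$. The agent can recognize these stopping times, and Step 6 shows that they are finite $\mathbb Q$-almost surely. Write
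$$\mu_k=m_{\tau_k},\qquad\lambda_k=\mu_{k+1}/\mu_k,\qquad\nu=\min\{k:\mu_k<m^-\}.$$
By (6), $\nu\le n:=\lceil\ell^2\rceil$.

Let $E_k$ be the event that $k<\nu$, that $\tau_k\le T$, and that all outputs up to $\tau_k$ lie in the support of $\rho\xi$. On $E_k$, an obedient agent has posterior density $\pi_k=f_{\tau_k}/Z_k$ on $[0,1]$. With $s_k=S_{\tau_k}\mu_k\in[-\eta^2,\eta^2]$,
$$Z_k=\mu_k\int_0^{1/\mu_k}e^{s_kv-v^p/p}\,dv=z_p\,\mu_k\,(1+O(\eta^2)),\tag{7}$$
where $z_1=1$ and $z_2=\sqrt{\pi/2}$. In particular, $Z_k\ge m^-/2$ and $\pi_k\le3/m^-$ on $E_k$.

**Step 3: Imitating the next posterior.** Payments may be concentrated on very rare events, so we need pointwise bounds on densities.

**Lemma 1:** There is a number $\eta'=O(\eta)$ with the following properties.

- On $E_{k+1}$, let $X$ have density $\pi_k$. Independently, let $R=\lambda_k$ with probability $1-\eta$ and $R=1$ otherwise. Then $RX$ has density at least $(1-\eta')\pi_{k+1}$.
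- On $E_0$, let $X$ be uniform on $[0,1]$. There is an independent $R\in[0,1]$, with law determined by $\pi_0$, such that $RX$ has density at least $(1-\eta')\pi_0$.

*Proof.* Write $\lambda=\lambda_k$ and $x=v\mu_{k+1}\in[0,1]$. If $v\le1/\eta$, then $x/\lambda=v\mu_k\le1$. By (7),
$$\frac{\lambda^{-1}\pi_k(x/\lambda)}{\pi_{k+1}(x)}=\frac{Z_{k+1}}{\lambda Z_k}\,e^{v(s_k-s_{k+1})}\ge1-O(\eta).$$
So the outcome $R=\lambda$ supplies the required density.

If $v>1/\eta$, we use $e^{-\ell/2}\le m^-/m^+\le\lambda\le1-\theta$ to obtain
$$\frac{\pi_k(x)}{\pi_{k+1}(x)}=\frac{Z_{k+1}}{Z_k}\,e^{v(\lambda s_k-s_{k+1})+(1-\lambda^p)v^p/p}\ge\frac\lambda2\,e^{v(\theta/2-2\eta^2)}\ge\frac12e^{\ell^2/4-\ell/2}\ge\frac1\eta.$$
So the outcome $R=1$ supplies it.

For the second claim, $\pi_0$ is decreasing beyond $\eta^2\mu_0$ and is bounded by $3/\mu_0$. Its least nonincreasing majorant therefore has mass at most $1+3\eta^2$. Normalize this majorant. By Khinchin's representation, every nonincreasing density on $[0,1]$ is a mixture of uniform densities on intervals $[0,R]$, and such a mixture is the density of $RX$. $\square$

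**Step 4: The prescribed effort stays high.** Condition on $\omega$ and the outputs up to $\tau_k$, and let the later outputs follow $\mathbb P_x$. Let $h_k(x)$, $c_k(x)$ and $d_k(x)$ be the resulting expectations of $P$, of $\frac1T\sum_{\tau_k<t\le T}a_t^2$ and of $1-\bar a$, respectively. Define
$$H_k=\mathbb E_{\mathbb Q}\Big[I(E_k)\int\pi_kh_k\Big],\qquad C_k=\mathbb E_{\mathbb Q}\Big[I(E_k)\int\pi_kc_k\Big].$$
Note that $0\le H_k\le2\,\mathbb EP/m^-<\infty$. Let $\mathsf{Stall}=\{m_T\ge m^-\}$. Outside this event, $k<\nu$ implies $\tau_k\le T$.

**Lemma 2:** For large $T$, $\mathbb Q(\mathsf{Stall})=O(\eta)$ and $C_k\ge\mathbb Q(E_k)-O(\eta)$.

*Proof.* On $\mathsf{Stall}$ we have $\sum_{t\le T}a_t^p\le(\rho/m^-)^p$, so $\bar a\le1/2$ for large $T$. For $x\le m^-$ we claim that
$$\mathbb P_x(\mathsf{Stall})\ge\mathbb Q(\mathsf{Stall})^2/e.$$
If $p=1$, this holds because $f_T(x)\ge1/e$ on the event. If $p=2$, then on the event
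$$1/f_T(x)=f_T(-x)\,e^{x^2A_T}\le e\,f_T(-x).$$
Since $\mathbb E_{\mathbb Q}f_T(-x)=1$, the claim follows from the Cauchy–Schwarz inequality. Hence $D\ge(m^-)^2\,\mathbb Q(\mathsf{Stall})^2/(4e)$, and (6) gives the first bound.

Next, changing measure at $\tau_k$ gives
$$D\ge\mathbb E_{\mathbb Q}\Big[I(E_k)\,Z_k\int x\,\pi_k(x)\,d_k(x)\,dx\Big].$$
On $E_k$, the interval $[0,\eta m^-]$ has $\pi_k$-mass at most $3\eta$. So
$$\mathbb E_{\mathbb Q}\Big[I(E_k)\int\pi_kd_k\Big]\le3\eta+\frac{2D}{\eta(m^-)^2}=O(\eta).$$
Finally, $1-a^2\le2(1-a)$, and $\sum_{t\le\tau_k}a_t^2\le(\rho/m^-)^p$ on $E_k$. Thus $1-c_k\le2d_k+o_T(1)$, which gives the second bound. $\square$

**Step 5: Adding up the rents.** For $k<n$, consider the following deviation.

1. Obey until $\tau_k$. If $E_k$ holds, start deviating with probability $m^-/(2Z_k)\le1$. In all other cases, obey to the end.
2. Once deviating, exert zero effort through slot $\tau_{k+1}$. If $E_{k+1}$ fails, stay idle to the end.
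3. If $E_{k+1}$ holds, draw $R$ as in Lemma 1 and exert $Ra_t$ in every later slot.

On the event that the deviation starts, the joint measure of $X$ and the history up to $\tau_k$ is
$$\tfrac{m^-}{2}\,I(E_k)\,\pi_k(x)\,dx\,d\mathbb Q.$$
Costs up to $\tau_k$ are the same whether or not the agent deviates, so we omit them. On this event, obedience yields $\frac{m^-}2(H_k-\kappa C_k)$.

While the agent idles, the history evolves according to $\mathbb Q$, independently of $X$. The displayed measure therefore also describes $X$ and the history up to $\tau_{k+1}$. The later outputs follow $\mathbb P_{RX}$. So on $E_{k+1}$ the expected payment is $h_{k+1}(RX)$ and the cost is at most $\kappa R^2$. Off $E_{k+1}$, the payment is nonnegative and the cost is zero.

Lemma 1, the bound $h_{k+1}\ge0$ and the equilibrium condition now give
$$H_k-\kappa C_k+\frac{2\varepsilon_T}{m^-}\ \ge\ (1-\eta')H_{k+1}-\kappa\,\mathbb E_{\mathbb Q}\big[I(E_{k+1})(\lambda_k^2+\eta)\big].$$
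Using Lemma 2 and $E_{k+1}\subseteq E_k$, for large $T$ we get
$$H_k\ge(1-\eta')H_{k+1}+\kappa\,\mathbb E_{\mathbb Q}\big[I(E_k)(1-\lambda_k^2)\big]-O(\kappa\eta).\tag{8}$$

The agent can also idle from the first slot through $\tau_0$, use the second multiplier of Lemma 1 if $E_0$ holds, and stay idle otherwise. This gives $\mathbb EP\ge(1-\eta')H_0-\kappa-\varepsilon_T$.

Now iterate (8), using $H_n=0$ and $n\eta=O(1/\ell)$. Replacing each $I(E_k)$ by $I(k<\nu)$ changes the sum of the expectations by at most $n\,\mathbb Q(\mathsf{Stall})=O(1/\ell)$. We obtain
$$\mathbb EP\ge\kappa\big[(1-O(1/\ell))\,\Gamma-O(1)\big],\qquad\Gamma=\mathbb E_{\mathbb Q}\sum_{k<\nu}(1-\lambda_k^2).\tag{9}$$

**Step 6: Evaluating $\Gamma$.** All probabilities in this step are under $\mathbb Q$.

*Reflected exponential noise.* Take $\theta=1/\ell$. Since $S_t=0$, neutrality imposes no condition. One slot raises $A_t$ by at most $1/\rho\le\eta^3/m^+$. Hence $\mu_0\ge m^+/2$ and $\lambda_k\ge1-2\theta$. It follows that
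$$1-\lambda_k^2\ge\lambda_k^2\ln\lambda_k^{-2}\ge(1-4\theta)\ln\lambda_k^{-2}.$$
The logarithms telescope to $2\ln(\mu_0/\mu_\nu)\ge2\ln(m^+/(2m^-))$. By (6), $\Gamma\ge\ell-O(\ln\ell)$, and (9) proves (b).

*Gaussian noise.* Fix $\theta\in(0,1/2]$ independently of $\ell$, and put $B=(1-\theta)^{-2}$.

We realize $S_t=W(A_t)$ for a Brownian motion $W$. When $a_t>0$, set $y_t=\rho^2\big(W(A_t)-W(A_{t-1})\big)/a_t$. When $a_t=0$, use an auxiliary Gaussian variable. We include $\omega$ and the auxiliary variables in the initial $\sigma$-field of $W$. Each $A_t$ is then a stopping time whose value is known at Brownian time $A_{t-1}$.

Condition on the past at Brownian time $A=A_{\tau_k}$, and write $A'=A_{\tau_{k+1}}$, so that $\lambda_k^2=A/A'$. Let $\zeta_1$ be the first zero of $W$ after $BA$, and let $\zeta_{j+1}$ be the first zero after $2\zeta_j$. Let $\mathcal N_1,\mathcal N_2$ be independent standard normal variables, so that $\chi=\mathcal N_1/\mathcal N_2$ is standard Cauchy. Brownian motion started at $x$ reaches zero after a time distributed as $x^2/\mathcal N_2^2$. Therefore
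$$\zeta_1/A\ \sim\ B+\big(\sqrt{B-1}\,\mathcal N_1+s_k\big)^2/\mathcal N_2^2,\qquad \zeta_{j+1}/\zeta_j\ \sim\ 2+\chi^2.\tag{10}$$

We next compare $A'$ with $\zeta_1$. Let $t_j$ be the first slot with $A_{t_j}\ge\zeta_j$. The overshoot $A_{t_j}-\zeta_j$ is known at Brownian time $\zeta_j$, and it is at most $\rho^{-2}\le\eta^6\zeta_j$. By Chebyshev's inequality, $t_j$ fails to be neutral with conditional probability at most $\eta^2$. The outcome is known before time $\zeta_{j+1}$, so $t_1,\dots,t_j$ all fail with probability at most $\eta^{2j}$.

If $t_j$ is neutral, then $A'\le(1+\eta^6)\zeta_j$. Thus $A'$ is finite, and the Cauchy–Schwarz inequality gives
$$\mathbb E\ln(A'/\zeta_1)\le\eta^6+\sum_{j\ge1}\eta^j\,\|\ln(2+\chi^2)\|_2=O(\eta).$$
The same argument, started from the first zero after $(m^+)^{-2}$, shows that $\tau_0$ is finite and $\mathbb E\ln(m^+/\mu_0)=O(1)$.

In the other direction, $|W(A')|\le\eta^2\sqrt{A'}$. So $W$ has a zero in $[A',(1+\eta)A']$ except with probability $O(\eta)$. Since $A'\ge BA$, such a zero implies $\zeta_1\le(1+\eta)A'$. Hence $\mathbb E[A/A']\le\mathbb E[A/\zeta_1]+O(\eta)$.

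Let $Y=B+(B-1)\chi^2$. Because $|s_k|\le\eta^2$, dominated convergence in (10) gives the following conditional bounds, uniformly over histories as $\ell\to\infty$:
$$\mathbb E\ln\lambda_k^{-2}\le\mathbb E\ln Y+o(1),\qquad\mathbb E[1-\lambda_k^2]\ge\mathbb E[1-1/Y]-o(1).$$
The event $\{k<\nu\}$ is known at $\tau_k$, so we may sum these bounds over $k<\nu$. With (6), this yields
$$\ell-25\ln\ell\le O(1)+\big(\mathbb E\ln Y+o(1)\big)\,\mathbb E\nu,\qquad\Gamma\ge\big(\mathbb E[1-1/Y]-o(1)\big)\,\mathbb E\nu.$$

For $x,y>0$, the standard Cauchy integrals are $\mathbb E\ln(x^2+y^2\chi^2)=2\ln(x+y)$ and $\mathbb E[(x^2+y^2\chi^2)^{-1}]=1/(x(x+y))$. Therefore
$$\frac\Gamma\ell\ge\frac{\sqrt{1-1/B}}{2\ln\big(\sqrt B+\sqrt{B-1}\big)}-o(1).$$
The fraction tends to $1/2$ as $\theta\downarrow0$. Since $\theta$ was arbitrary, (9) proves (c). $\square$

## References

Abreu, D., Milgrom, P. and Pearce, D. (1991). Information and timing in repeated partnerships. *Econometrica* 59.

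Ahuja, K. and van der Schaar, M. (2016). Repeated matching mechanism design with moral hazard and adverse selection. Later version: Dynamic assessments, matching and allocation of tasks, arXiv:1602.02439.

Bergemann, D. and Hege, U. (1998). Venture capital financing, moral hazard, and learning. *Journal of Banking and Finance* 22.

Bhaskar, V. and Mailath, G. (2019). The curse of long horizons. *Journal of Mathematical Economics* 82.

Bollini, M., Castiglioni, M. and Marchesi, A. (2026). Matching tasks to agents: mechanism design for multi-agent contracts. arXiv:2610.31002.

DeMarzo, P. and Sannikov, Y. (2017). Learning, termination, and payout policy in dynamic incentive contracts. *Review of Economic Studies* 84.

Fuchs, W. (2007). Contracting with repeated moral hazard and private evaluations. *American Economic Review* 97.

He, Z., Wei, B., Yu, J. and Gao, F. (2017). Optimal long-term contracting with learning. *Review of Financial Studies* 30.

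Holmström, B. (1999). Managerial incentive problems: a dynamic perspective. *Review of Economic Studies* 66.

Hörner, J. and Samuelson, L. (2013). Incentives for experimenting agents. *RAND Journal of Economics* 44.

Laffont, J.-J. and Tirole, J. (1986). Using cost observation to regulate firms. *Journal of Political Economy* 94.

Mirrlees, J. (1971). An exploration in the theory of optimum income taxation. *Review of Economic Studies* 38.

Prat, J. and Jovanovic, B. (2014). Dynamic contracts when the agent's quality is unknown. *Theoretical Economics* 9.

Sappington, D. (1983). Limited liability contracts between principal and agent. *Journal of Economic Theory* 29.
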